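# A SHARP THRESHOLD FOR POLYNOMIAL RATES OF ESTIMATION FROM PARTIALLY OBSERVED GIBBS DISTRIBUTIONS AT HIGH TEMPERATURE

Claude

*Autonomous unpublished manuscript*

We ask whether the consistency theorem of Comets and Gidas for partially observed Gibbs distributions on $Z^d$ can be supplemented by a rate. Suppose that the $n$-body interactions have a finite first moment in the diameter after multiplication by $e^{\omega(n)}$, where $\omega$ is a regularly growing weight. If $\sum\omega(n)^{1/2}n^{-3/2}$ converges, no rate is possible. Given any rate, we construct an identifiable infinite-range model with eight spin values, in any dimension and at arbitrarily high temperature, whose only parameter is an external field, and in which every estimator misses that rate on a set of parameters of nearly full measure. If the series diverges, the degradation is pixelwise and the parameter space is compact, then maximum likelihood converges at a polynomial rate at every identifiable interior point of the high-temperature region. For decay of order $\exp\{-n/(\log n)^a\}$, the threshold is $a=2$. The same series decides whether the high-temperature pressure must be quasianalytic.

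*AMS subject classifications.* Primary 62M40; secondary 62F12, 82B20, 26E10.

*Key words and phrases.* Gibbs fields, incomplete data, maximum likelihood, lower bounds, quasianalytic functions.

## 1. Introduction

Let $x$ be a Gibbs field on $Z^d$ whose interaction depends affinely on a parameter $\theta$ in a compact set $\Theta\subset\mathbb R^m$. Suppose that only a degraded version $y$ of $x$ is seen in a window $\Lambda$. Comets and Gidas [6] proved that if the true value $\theta_0$ is identifiable, then the maximum likelihood (ML) estimator satisfies

$$P_{\theta_0}\{|\hat\theta_\Lambda-\theta_0|>\varepsilon\}\le c'(\varepsilon)e^{-c(\varepsilon)|\Lambda|},\qquad c(\varepsilon)>0, \tag{1.1}$$

for every $\varepsilon>0$. Their theorem allows summable interactions of infinite range. It gives no information on $c(\varepsilon)$ as $\varepsilon\to0$, and so it does not say how large a window is needed for a given accuracy.

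Finer results are known in more special situations. Younès [19] studied the second derivative of the likelihood of an imperfectly observed field. For hidden Markov chains with nonsingular Fisher information, the ML estimator is asymptotically normal [3]. Slower rates appear when the information degenerates, as in finite mixtures [13] and in hidden Markov chains close to independence [1], but these rates are still governed by powers. One might expect this to be general, since $\theta$ is the natural parameter of an exponential family and the degradation does not depend on it.

In this paper we show that (1.1) cannot be quantified at all: $c(\varepsilon)$ can be smaller than any prescribed function, for every consistent estimator and for most values of $\theta_0$. This happens under Dobrushin's uniqueness condition, with finitely many spin values and with i.i.d. observations. We also find exactly how much decay of the interactions excludes the phenomenon at high temperature. If the $n$-body terms are weighted by $e^{\omega(n)}$, in the sense made precise in Section 2, then a polynomial rate is guaranteed if and only if

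$$J(\omega)=\sum_{n\ge1}\frac{\omega(n)^{1/2}}{n^{3/2}}=+\infty . \tag{1.2}$$

Thus stretched exponential decay is not sufficient, and exponential decay is not necessary.

Both statements rest on new results about the pressure. At high temperature it is analytic when $\omega$ is linear [15, 8], and Dobrushin and Martirosyan [9] showed that analyticity can fail without exponential decay. Differentiability of finite order holds under moment conditions [12, 18]. Kucherenko and Quas [16] realized essentially arbitrary convex functions as pressures, using potentials that are only required to be continuous. Condition (1.2) locates a further transition. Under (1.2), the high-temperature pressure is determined by its Taylor series (Proposition 4.1). When (1.2) fails, it can be prescribed within a class containing smooth step functions (Proposition 3.1).

We outline the arguments. For the lower bound, we specify *all* the partition functions of a binary chain with given numbers of zeros and ones, and then solve a triangular system for the interaction. We hide this chain in a field where pixel $i$ carries one or two of its letters, and $y_i$ tells only how many. The observations are then exactly independent, and their log-odds equal the pressure of the chain minus that of independent letters. For the upper bound, we show that deleting the interactions of more than $n$ bodies leaves a partition function with no zeros in a strip of width of order $(\omega(n)/n)^{1/2}$. A cluster expansion estimated in absolute value gives only $\omega(n)/n$. The gain comes from the fact that an imaginary perturbation changes moduli only to second order, and it accounts for the square root in (1.2).

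Section 2 fixes the notation and states the results. The counterexample is built in Section 3, and the polynomial rate is proved in Section 4. The Appendix contains an approximation lemma used in Section 3.

## 2. Notation and main results

Windows are cubes $\Lambda$ of side $N$ unless otherwise stated. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1. Gibbs distributions

The spins $x_i$, $i\in Z^d$, take values in a compact metric space with a reference probability measure $\mu_{0,x}$. An *interaction* is a translation-invariant family of continuous functions $\Phi_V$ of $x(V)$, indexed by the finite sets $V\subset Z^d$, such that $\sum_{V\ni0}\|\Phi_V\|<\infty$ in the supremum norm. With free boundary conditions, the Gibbs distribution in $\Lambda$ has density $Z_\Lambda(\Phi)^{-1}\exp\sum_{V\subset\Lambda}\Phi_V$. With a boundary condition, the sum runs over all $V$ that meet $\Lambda$. The pressure is $p(\Phi)=\lim|\Lambda|^{-1}\log Z_\Lambda(\Phi)$.

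A *weight* is a function $\omega:[1,\infty)\to(0,\infty)$ such that $\omega(r)/r$ is nonincreasing and $\omega(r)/r^\alpha$ is nondecreasing for some $\alpha\in(0,1]$. Weights are continuous, strictly increasing and subadditive. Examples are $r^\alpha$ and $r/\log^a(r+e^{2a})$, $a>0$. The second satisfies (1.2) exactly when $a\le2$. Using the $\ell^\infty$ diameter, we put

$$\|\Phi\|_\omega=\sum_{V\ni0}\operatorname{diam}(V)\,e^{\omega(|V|)}\|\Phi_V\|. \tag{2.1}$$

Single-pixel terms do not contribute to (2.1). By *high temperature* we mean that (2.1) is small.

We use two standard facts. First, counting translates gives

$$\sum_{V\text{ meets both }\Lambda\text{ and }\Lambda^c}\|\Phi_V\|\le 2dN^{d-1}\|\Phi\|_\omega . \tag{2.2}$$

Tiling by copies of $\Lambda$ shows that the same quantity bounds $|\log Z_\Lambda(\Phi)-|\Lambda|p(\Phi)|$. Second, if $\sum_{V\ni0}(|V|-1)\|\Phi_V\|<1$, then the infinite-volume Gibbs distribution is unique (Dobrushin's criterion; see [11], Chapter 8). It is then translation invariant, and it is the limit of the distributions with free boundary conditions.

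We consider families

$$\Phi^\theta=\Phi^{(0)}+\sum_{l=1}^m\theta^{(l)}\Phi^{(l)},\qquad\theta\in\Theta\subset\mathbb R^m .$$

In the notation of [6], the parameter space is $\{1\}\times\Theta$.

### 2.2. The observed process and its likelihood functions

The observations $y_i$ take values in a Polish space. Given $x$, they are independent, with a known law $\mu_0(dy_i|x_i)$. Let $\mu_0$ be the resulting joint law of $(x_i,y_i)$ when $x_i$ has law $\mu_{0,x}$. We write $P_\theta$ for the law of $y$ under a Gibbs distribution for $\Phi^\theta$. The point $\theta_0$ is *identifiable* if no $P_{\theta_0}$ equals any $P_\theta$ with $\theta\in\Theta\setminus\{\theta_0\}$.

If $x(\Lambda)$ has density $g_\theta$, then $y(\Lambda)$ has density

$$L_\Lambda(\theta)=\int g_\theta(x(\Lambda))\prod_{i\in\Lambda}\mu_0(dx_i|y_i).$$

As in [6], we may take $g_\theta$ to be a finite-volume Gibbs density, with free or fixed boundary conditions. We may also take the marginal density of an infinite-volume Gibbs distribution, which gives the *exact* likelihood $\tilde L_\Lambda$. An ML estimator $\hat\theta_\Lambda$ is a measurable maximizer over $\Theta$ of one of these functions. Theorem 2.1 of [6] and the remarks after it state that (1.1) holds for each of them, provided that $\Theta$ is compact and $\theta_0$ is identifiable.

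### 2.3. Main results

**THEOREM 2.1.** *Let $\omega$ be a weight with $J(\omega)<\infty$. Let $d\ge1$ and $\delta>0$, and let $\eta:(0,\infty)\to(0,\infty)$ be nondecreasing. Take $\Theta=[-1,1]$ and spins $x_i=(y_i,u_i,u_i')\in\{0,1\}^3$, with uniform reference measure, of which only the bit $y_i$ is observed. Let $\Phi^{(1)}$ be the single-pixel interaction $u_i+u_i'$. Then there is an interaction $\Phi^{(0)}$ with $\|\Phi^{(0)}\|_\omega\le\delta$ such that:*

(i) *For every $\theta\in\Theta$ the Gibbs distribution is unique, and under it the $y_i$ are i.i.d.*

(ii) *The function $q(\theta)=P_\theta\{y_0=1\}$ is smooth and strictly increasing, with values in $[\frac12,\frac23]$. In particular, every $\theta$ is identifiable.*

(iii) *There is a Borel set $E\subset(-1,1)$ of Lebesgue measure at least $2-\delta$ such that*

$$|q(\theta)-q(\theta_0)|\le\eta(r)\qquad\text{whenever }\theta_0\in E,\ \theta\in\Theta,\ |\theta-\theta_0|\le r. \tag{2.3}$$

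**COROLLARY 2.1.** *Let $\omega,d,\delta$ be as above. Let $\bar c:(0,\infty)\to(0,\infty)$ be nondecreasing, and let $0<\varepsilon_N\to0$. The model of Theorem 2.1 can be chosen so that the following hold for estimators $T_N=T_N(y(\Lambda))$.*

(i) *If $T_N$ is consistent at every point of $\Theta$, then for all $\theta_0\in E$ and $0<\varepsilon<1$,*

$$\liminf_{N\to\infty}\frac1{|\Lambda|}\log P_{\theta_0}\{|T_N-\theta_0|>\varepsilon\}\ge-\bar c(\varepsilon).$$

(ii) *For every sequence $T_N$,*

$$\int_E P_\theta\{|T_N-\theta|\le\varepsilon_N\}\,d\theta\to0 .$$

(iii) *The exact ML estimator satisfies $P_{\theta_0}\{|\hat\theta_\Lambda-\theta_0|\le\varepsilon_N\}\to0$ for every $\theta_0\in E$.*

The next theorem shows that the hypothesis on $\omega$ cannot be weakened.

**THEOREM 2.2.** *Let $\omega$ be a weight with $J(\omega)=\infty$. There is a $\delta_0=\delta_0(\omega)>0$ with the following property. In the setting of Sections 2.1 and 2.2, suppose that $\|\Phi^{(l)}\|_\omega<\infty$ for $0\le l\le m$ and that $\Theta$ is compact. Let $\theta_0$ be an identifiable interior point of $\Theta$ with $\|\Phi^{\theta_0}\|_\omega<\delta_0$. Then for each of the likelihood functions there are $\kappa,c,C>0$ such that*

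$$P_{\theta_0}\{|\hat\theta_\Lambda-\theta_0|>\varepsilon\}\le Ce^{-c\varepsilon^\kappa|\Lambda|} \tag{2.4}$$

*whenever $N\ge2$ and $CN^{-1}\log N\le\varepsilon^\kappa\le1$. In particular, $|\hat\theta_\Lambda-\theta_0|=O((N^{-1}\log N)^{1/\kappa})$ almost surely.*

**REMARKS.**

1. Theorem 2.1 and its corollary remain true if each observed bit is flipped independently with a known probability in $(0,\frac12)$, since this only moves $q$ affinely toward $\frac12$. The degradation kernel can therefore be taken strictly positive.

2. By (3.7) below, the pressure of the model in Theorem 2.1 is
$$2\log(1+e^\theta)+\log\frac{q(\theta)}{8(1-q(\theta))^2}.$$
If $\eta(r)\le e^{-1/r}$, the second term is not constant, but all its derivatives vanish on $E$. So the pressure is not quasianalytic. Its second derivative, which is the Fisher information per pixel of the *complete* data, exceeds $\frac13$ on $E$.

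3. The exponent $\kappa$ has no universal bound, even for independent pixels. Let $x_i$ consist of an odd number $k$ of bits in the field $\theta$, and let $y_i$ be their parity. Then $q(\theta)=\frac12(1+\tanh^k(\theta/2))$, and the proof of Corollary 2.1(i) gives $\kappa\ge2k$ at $\theta_0=0$.

4. Theorem 2.2 applies to finite-range interactions at high temperature. We do not know whether a finite-range model at a phase transition can have a rate slower than every power.

## 3. Chains with prescribed pressure and proof of Theorem 2.1

Throughout this section $J(\omega)<\infty$. Put

$$\sigma(r)=12(\omega(r)+r^{3/4}).$$

This is a weight with $J(\sigma)<\infty$, and hence $\sigma(r)/r\to0$. Consider real arrays $h(a,b)$, indexed by integers $a,b\ge0$ with $a+b\ge2$, for which $|h|_\sigma=\sup e^{\sigma(a+b)}|h(a,b)|$ is finite. Set

$$H(s,v)=\sum_{a+b\ge2}h(a,b)\binom{a+b}{a}s^av^b,\qquad F(s)=H(s,1-s),\quad 0\le s\le1 .$$

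We say that $h$ *represents* $F$. The series can be differentiated termwise any number of times, so $F$ is smooth. The following lemma is proved in the Appendix.

**LEMMA 3.1.** *For $0\le s_0<s_1\le1$, some $h$ with $|h|_\sigma<\infty$ represents a nondecreasing function equal to $0$ on $[0,s_0]$ and to $1$ on $[s_1,1]$.*

Now suppose that

$$0\le h(a,b)\le\varepsilon_0e^{-\sigma(a+b)},\qquad C_0\varepsilon_0\le\tfrac13,\qquad\text{where } C_0=\sum_{k\ge2}ke^{-\sigma(k)/2}. \tag{3.1}$$

Then $H$ and its first partial derivatives lie in $[0,\frac13]$ for $s,v\ge0$, $s+v\le1$. Hence $0\le F\le\frac13$ and $|F'|\le\frac13$. For each $\beta\in[0,1]$, the equation

$$z=1-F(\beta z) \tag{3.2}$$

therefore has a unique solution $z\in[\frac12,1]$, which depends smoothly on $\beta$. We write $z(\theta)$ for the solution at $\beta=e^\theta/(1+e^\theta)$.

For a binary word $u=u_1\cdots u_n$, let $|u|=n$, $S(u)=\sum u_j$ and $u_{j,k}=u_j\cdots u_k$. Given a real function $\varphi$ on words, put

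$$K(u)=\exp\sum_{1\le j\le k\le n}\varphi(u_{j,k}),\qquad Z_n(\theta)=\sum_{|u|=n}e^{\theta S(u)}K(u),$$

with $K=1$ on the empty word.

**PROPOSITION 3.1.** *Let $0<\delta\le1/200$ and $\delta_n=\delta n^{-4}e^{-\omega(n)}$. If $\varepsilon_0=\varepsilon_0(\omega,\delta)$ is small enough, then for every $h$ satisfying (3.1) there is a $\varphi$ with $|\varphi(u)|\le\delta_{|u|}$ such that, for every $\theta\in\mathbb R$, the sequence*

$$z(\theta)^n(1+e^\theta)^{-n}Z_n(\theta)$$

*has a finite positive limit.*

We first construct the numbers that will serve as partition functions. Since $H$ has no terms of degree less than $2$, the equation

$$Y=t+H(s,Y)$$

has a unique formal power series solution $Y(s,t)$ without constant term. Iterating the right-hand side from $0$ gives series whose coefficients increase to those of $Y$. Define nonnegative arrays $w$ and $T$ by

$$W(s,t)=s+Y(s,t)=\sum w(a,b)s^at^b,\qquad\frac1{1-W(s,t)}=\sum T(a,b)s^at^b .$$

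We have $w(0,0)=0$ and $w(1,0)=w(0,1)=1$. Thus $T$ is positive and nondecreasing in each argument.

**LEMMA 3.2.** *Assume (3.1). The following hold with $C$ depending only on $\omega$.*

(i) *Let $(s,t)=(\beta z,(1-\beta)z)$, where $\beta\in[0,1]$ and $z$ solves (3.2). Then $w(a,b)s^at^b$ is a probability distribution, and it gives mass at most $Ce^{-n^{3/4}}$ to $\{a+b=n\}$.*

(ii) *If $a+b=n\ge2$, then $w(a,b)\le C\varepsilon_0n^{-4}e^{-\omega(n)}T(a,b)$.*

**PROOF.** (i) By (3.2), $t+F(s)=1-s$. So $v\mapsto t+H(s,v)$ is an increasing contraction of $[0,1-s]$ with fixed point $1-s$. Monotone convergence gives $Y(s,t)=1-s$, that is, $W(s,t)=1$.

Fix $n\ge2$ and let $\tau=\sigma(n)/(6n)$. Let $H_n$ consist of the terms of $H$ of degree at most $n$, and let $Y_n$ solve $Y_n=t+H_n(s,Y_n)$. The series $Y_n$ and $Y$ agree up to degree $n$. For $k\le n$ we have $(1+3\tau)^k\le e^{\sigma(k)/2}$. Hence $H_n$ and its first partial derivatives are at most $C_0\varepsilon_0\le\frac13$ at nonnegative arguments with sum at most $1+3\tau$. It follows that

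$$t+\tau+H_n(s+\tau,1-s+2\tau)\le t+\tau+F(s)+\tau=1-s+2\tau .$$

By iteration, $Y_n(s+\tau,t+\tau)\le1-s+2\tau$, and therefore

$$\sum_{a+b=n}w(a,b)(s+\tau)^a(t+\tau)^b\le H_n(s+\tau,1-s+2\tau)\le C_0\varepsilon_0 . \tag{3.3}$$

Since $\tau\le1$ for large $n$, we also have

$$(1+\tau)^{-n}\le Ce^{-n\tau/2}=Ce^{-\omega(n)-n^{3/4}}. \tag{3.4}$$

The tail bound follows from (3.3) and (3.4), because $s+\tau\ge(1+\tau)s$ and $t+\tau\ge(1+\tau)t$.

(ii) Consider the random walk started at the origin with the step distribution in (i). It visits $(a',b')$ with probability $T(a',b')s^{a'}t^{b'}$. By (i), the second moment of a step is bounded uniformly in $\beta$, and the mean step $\mathbf m(\beta)$ is continuous. The coordinates of $\mathbf m(\beta)$ have sum at least $1$. The first coordinate of the walk stays at $0$ when $\beta=0$, and the second does so when $\beta=1$.

Let $L=\lceil C_1\sqrt n\rceil$ and $(a^*,b^*)=((a-L)^+,(b-L)^+)$. Choose $\beta$ so that $(a^*,b^*)=k\,\mathbf m(\beta)$ for a real $k\in[0,n]$. We take $\beta=0$ if $a^*=0$, and $\beta=1$ if $b^*=0<a^*$. Otherwise $\beta$ exists by the intermediate value theorem.

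If $C_1=C_1(\omega)$ is large, Chebyshev's inequality shows that, with probability at least $\frac12$, the walk after $\lfloor k\rfloor$ steps is within $L$ of $(a^*,b^*)$ in each coordinate. By our choice of $\beta$, every such position $(a',b')$ of positive probability satisfies

$$a-2L\le a'\le a,\qquad b-2L\le b'\le b .$$

For one of them, $T(a',b')s^{a'}t^{b'}\ge\frac12(n+1)^{-2}$. Now $T(a,b)\ge T(a',b')$, and $\tau\ge(1+\tau)/(2n)$ because $\tau\ge1/n$. Consequently

$$T(a,b)(s+\tau)^a(t+\tau)^b\ge\tfrac12(n+1)^{-2}(2n)^{-4L}(1+\tau)^n .$$

Divide (3.3) by this inequality and use (3.4). Since $L\log n=o(n^{3/4})$, we obtain (ii). □

The next lemma realizes $T$ exactly. Let $\mathcal W(a,b)$ be the set of words with $a$ ones and $b$ zeros.

**LEMMA 3.3.** *Let $\delta_n$ be as in Proposition 3.1, and suppose that $w(a,b)\le\frac14\delta_{a+b}T(a,b)$ whenever $a+b\ge2$. Then there is a $\varphi$ with $|\varphi(u)|\le\delta_{|u|}$ such that $\sum_{\mathcal W(a,b)}K=T(a,b)$ for all $a,b$.*

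**PROOF.** For any $\varphi$, define a function $\psi$ on nonempty words recursively by

$$K(u)=\sum_{j=1}^{n}\psi(u_{1,j})K(u_{1,j})K(u_{j+1,n}),\qquad n=|u|. \tag{3.5}$$

Put $\varphi=0$ on words of length $1$, so that $K=\psi=1$ there. We define $\varphi$ on words of length $n\ge2$ by induction, keeping

$$|\varphi|\le\delta_n,\qquad|\psi|\le3\delta_n,\qquad\sum_{\mathcal W(a,b)}K=T(a,b),\qquad\sum_{\mathcal W(a,b)}\psi K=w(a,b) \tag{3.6}$$

for $a+b=n$. The two identities also hold for $n=1$.

Suppose that all shorter words have been treated. Provisionally set $\varphi=0$ on words of length $n$, and call the resulting values $K^-$ and $\psi^-$. For such a word $u$, let

$$B_{j,l}=\sum_{i\le j<k\le l}\varphi(u_{i,k}).$$

Then $|B_{j,l}|\le\sum_{k\ge2}k\delta_k\le\delta$. Dividing (3.5) for the word $u_{1,l}$ by its left-hand side gives $1=\sum_{j\le l}\psi(u_{1,j})e^{-B_{j,l}}$. Comparing the cases $l=n-1$ and $l=n$, we find

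$$\psi^-(u)=\sum_{j<n}\psi(u_{1,j})\big(e^{-B_{j,n-1}}-e^{-B_{j,n}}\big).$$

Here $B_{j,n}-B_{j,n-1}=\sum_{i=2}^j\varphi(u_{i,n})$, which vanishes for $j=1$. Therefore

$$|\psi^-(u)|\le6\sum_{\substack{2\le j,k<n\\ j+k>n}}\delta_j\delta_k\le12\,\delta^2e^{-\omega(n)}\Big(\frac2n\Big)^4\sum_{j\ge2}j^{-3}\le48\,\delta\delta_n\le\frac{\delta_n}4 .$$

In the second inequality we used the subadditivity of $\omega$ and the symmetry in $j,k$. When $k\ge j$, we have $k>n/2$, and at most $j$ values of $k$ occur.

Next, sum (3.5) over $\mathcal W(a,b)$. The induction hypothesis and the identity $(1-W)^{-1}=1+W(1-W)^{-1}$ give

$$\sum_{\mathcal W(a,b)}(1-\psi^-)K^-=T(a,b)-w(a,b).$$

Let $\bar\psi$ be the mean of $\psi^-$ over $\mathcal W(a,b)$ with weights $K^-$. We define $\varphi$ on $\mathcal W(a,b)$ to be the constant given by

$$e^{\varphi}=\frac{T(a,b)}{\sum_{\mathcal W(a,b)}K^-}=\frac{1-\bar\psi}{1-w(a,b)/T(a,b)} .$$

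Then $|\varphi|\le\delta_n$, and $K=e^\varphi K^-$ has sum $T(a,b)$. By (3.5), the quantity $(1-\psi)K$ involves only shorter words, so it equals $(1-\psi^-)K^-$. This proves the last identity in (3.6). It also gives $1-\psi=(1-\psi^-)e^{-\varphi}$, whence $|\psi|\le3\delta_n$. □

**PROOF OF PROPOSITION 3.1.** For small $\varepsilon_0$, Lemma 3.2(ii) allows us to apply Lemma 3.3. Let $\beta=e^\theta/(1+e^\theta)$, and let $(s,t)$ be as in Lemma 3.2(i). Then

$$z(\theta)^n(1+e^\theta)^{-n}Z_n(\theta)=\sum_{a+b=n}T(a,b)s^at^b .$$

This is the probability that the sum of the coordinates of the random walk takes the value $n$. That sum is a renewal process whose steps have finite mean and equal $1$ with probability $z(\theta)>0$. By the renewal theorem, the probability converges to the reciprocal of the mean. □

We now turn the pressure of the chain into the law of an observed process.

**PROPOSITION 3.2.** *Let $\delta$, $h$ and $\varphi$ be as in Proposition 3.1, and let the spins and $\Phi^{(1)}$ be as in Theorem 2.1. There is a $\Phi^{(0)}$ with $\|\Phi^{(0)}\|_\omega\le4\delta$ such that, for every $\theta$, the Gibbs distribution is unique and the $y_i$ are i.i.d. with $q(\theta)=1/(1+z(\theta))$.*

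**PROOF.** First let $d=1$. The *block* of pixel $i$ is the word $u_i$ if $y_i=0$, and the word $u_iu_i'$ if $y_i=1$. Concatenate the blocks in their natural order. For an interval $V=[i,j]$, let $\Phi^{(0)}_V$ be the sum of $\varphi$ over the subwords that begin in block $i$ and end in block $j$. Put $\Phi_V^{(0)}=0$ for all other $V$.

There are at most four such subwords, each of length at least $|V|$. So $\|\Phi^{(0)}_V\|\le4\delta_{|V|}$, and

$$\|\Phi^{(0)}\|_\omega\le4\delta\sum_{n\ge2}n(n-1)n^{-4}\le4\delta .$$

For intervals $|V|-1=\operatorname{diam}V$, so Dobrushin's criterion holds for every $\theta$.

Consider an interval of $N$ pixels with free boundary conditions. Fix $y$ on this interval, and let $k=\sum y_i$. The concatenated word has $N+k$ letters, and $\exp\sum_V\Phi_V^{(0)}$ is the value of $K$ on it. The other $N-k$ hidden bits feel only the external field. Summing the Boltzmann factor over all hidden bits gives

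$$(1+e^\theta)^{N-k}Z_{N+k}(\theta)=(C_\theta+o(1))(1+e^\theta)^{2N}z(\theta)^{-N-k}, \tag{3.7}$$

with $C_\theta>0$, by Proposition 3.1. The error is uniform in $k$, since $N+k\ge N$. Thus the total variation distance between the law of $y$ and the product law with odds $1/z(\theta)$ tends to $0$. Letting the interval increase to $Z$ proves the claim.

For $d>1$, place this interaction on every line parallel to the first axis. The norm is unchanged, and the lines are independent under free boundary conditions. □

**PROOF OF THEOREM 2.1.** We may assume that $\delta\le1/200$. Let $\varepsilon_0$ be given by Proposition 3.1 for $\delta/4$.

Choose nondegenerate closed intervals $I_1,I_2,\ldots\subset[0,1]$ with $\sum|I_k|\le\delta/60$, such that every nondegenerate subinterval of $[0,1]$ contains one of them. By Lemma 3.1, some $h_k$ represents a nondecreasing function $F_k$ that rises from $0$ to $1$ within $I_k$. Choose $\lambda_k>0$ with

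$$\lambda_k\le2^{-k}\eta(|I_k|),\qquad\lambda_k|h_k|_\sigma\le2^{-k-1}\varepsilon_0,$$

and set

$$h(a,b)=\tfrac12\varepsilon_0e^{-\sigma(a+b)}+\sum_k\lambda_kh_k(a,b).$$

This array satisfies (3.1). It represents $F=\text{const}+\sum\lambda_kF_k$, which is strictly increasing. Proposition 3.2 now gives (i).

Let $s(\theta)=z(\theta)e^\theta/(1+e^\theta)$ and $t=1-s-F(s)$. Then

$$q(\theta)=\frac1{2-F(s(\theta))},\qquad\theta=\log\frac st,\qquad\frac{d\theta}{ds}=\frac1s+\frac{1+F'(s)}t .$$

For $|\theta|\le1$ we have $s,t\in[\frac18,1]$, and so $1\le d\theta/ds\le20$. This proves (ii).

Let $O$ be the union of the open intervals concentric with the $I_k$ and three times as long. Put $E=\{\theta\in(-1,1):s(\theta)\notin O\}$. Its measure is at least $2-60\sum|I_k|\ge2-\delta$. If $\theta_0\in E$ and $|\theta-\theta_0|\le r$, then $|s(\theta)-s(\theta_0)|\le r$. Hence $F_k$ takes different values at these two points only if $|I_k|\le r$. Therefore

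$$|q(\theta)-q(\theta_0)|\le|F(s(\theta))-F(s(\theta_0))|\le\sum_{k:\,|I_k|\le r}\lambda_k\le\eta(r).\qquad\square$$

**PROOF OF COROLLARY 2.1.** Let $r_N=(\sup_{M\ge N}\varepsilon_M)^{1/2}$. Since $r_N\to0$, there is a positive nondecreasing $\eta$ such that $5\eta^2\le\bar c$ and $\eta(r_N)\le N^{-d-1}$ for all $N$. Apply Theorem 2.1 with this $\eta$.

(i) We use Bahadur's argument [2]. Take $\theta\in\Theta$ with $|\theta-\theta_0|>\varepsilon$. By consistency, the event $\{|T_N-\theta_0|>\varepsilon\}$ has $P_\theta$-probability tending to $1$. By the law of large numbers for the log-likelihood ratio, its $P_{\theta_0}$-probability is at least $\exp\{-|\Lambda|(D+o(1))\}$, where $D$ is the relative entropy of the two single-pixel laws. Moreover,

$$D\le\frac{(q(\theta)-q(\theta_0))^2}{q(\theta_0)(1-q(\theta_0))}\le5(q(\theta)-q(\theta_0))^2 .$$

Let $|\theta-\theta_0|$ decrease to $\varepsilon$, and use the continuity of $q$ and (2.3).

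(ii) Divide $\Theta$ into $\lceil2/r_N\rceil$ intervals of length at most $r_N$. In each interval $I$ that meets $E$, choose $\theta_I\in E$. For $\theta\in I$, (2.3) shows that the laws of $y(\Lambda)$ under $P_\theta$ and $P_{\theta_I}$ are within $1/N$ in total variation. By Fubini's theorem,

$$\int_IP_\theta\{|T_N-\theta|\le\varepsilon_N\}\,d\theta\le\frac{|I|}N+\int_IP_{\theta_I}\{|T_N-\theta|\le\varepsilon_N\}\,d\theta\le\frac{|I|}N+2\varepsilon_N .$$

The sum over these intervals is at most $2/N+4r_N+2\varepsilon_N$, which tends to $0$.

(iii) For large $N$, the event in question forces $\hat\theta_\Lambda$ to be interior to $\Theta$, so that $q(\hat\theta_\Lambda)$ is the sample mean. Since $\varepsilon_N\le r_N$ for large $N$, it then forces $|\sum_{i\in\Lambda}y_i-|\Lambda|q(\theta_0)|\le1/N$. This leaves at most one value for a binomial variable, and the probability tends to $0$. □

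## 4. Quasianalyticity of the pressure and proof of Theorem 2.2

Lemma 4.1 and Proposition 4.1 hold for any single-pixel probability space and bounded measurable $\Phi_V$. In this section $i$ denotes $\sqrt{-1}$.

The lemma combines the Edwards–Sokal coupling [10] with an induction on ratios of partition functions, in the manner of Dobrushin [7]. Expansions for real many-body interactions without exponential decay were developed in [5]. Here we bound arguments and moduli separately.

**LEMMA 4.1.** *Let $\Phi,\Psi$ be real interactions with $\|\Psi_{\{0\}}\|\le1$, and let $0<\gamma\le1$. Suppose that there are translation-invariant numbers $a_V\ge\max(\|\Phi_V\|,\|\Psi_V\|)$, $|V|\ge2$, with*

$$\sum_{V\ni0,\ |V|\ge2}|V|^2e^{\gamma|V|}a_V\le10^{-3}. \tag{4.1}$$

*Let $v$ be real with $|v|\le\frac14\sqrt\gamma$, and put $\zeta_\Lambda=Z_\Lambda(\Phi+iv\Psi)/Z_\Lambda(\Phi)$. Then for every finite set $\Lambda$ and every $j\in\Lambda$,*

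$$\zeta_\Lambda=e^{iA+B}\zeta_{\Lambda\setminus\{j\}},\qquad\text{with }A,B\text{ real},\quad|A|\le4|v|,\quad|B|\le4v^2 .$$

**PROOF.** Say that a number has *type* $k$ if it equals $e^{iA+B}$ with $|A|\le k|v|$ and $|B|\le kv^2$. Types add under multiplication and division. Since $|v|\le\frac14$, we have

$$|\operatorname{Im}\zeta|\le2|v|,\quad|\operatorname{Re}\zeta-1|\le2v^2\quad\Longrightarrow\quad\zeta\text{ has type }4. \tag{4.2}$$

Indeed, these conditions give $\operatorname{Re}\zeta\ge1-2v^2\ge\max(\frac12,e^{-4v^2})$ and $|\zeta|^2\le1+8v^2+4v^4\le e^{8v^2}$.

Discard the sets with $a_V=0$. Adding constants to $\Phi$ does not change $\zeta_\Lambda$, so we may assume that $a_V\le\Phi_V\le3a_V$ for $|V|\ge2$. Draw the spins from the Gibbs distribution for $\Phi$ in $\Lambda$ with free boundary conditions. Given the spins, declare each $V\subset\Lambda$ with $|V|\ge2$ *open*, independently, with probability $1-e^{-\Phi_V}\le3a_V$. Put

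$$\chi_V=1+\frac{e^{iv\Psi_V}-1}{1-e^{-\Phi_V}} .$$

Since $1-e^{-\Phi_V}\ge a_V/2$, this number has type $4$ by (4.2). Averaging first over the open sets shows that

$$\zeta_\Lambda=\mathbb E\Big[\prod_{k\in\Lambda}e^{iv\Psi_{\{k\}}}\prod_{V\text{ open}}\chi_V\Big].$$

Let $Q$ consist of $j$ and the pixels connected to it by open sets. Let $R$ be the sum of $|V|$ over the open sets in $Q$. Then $|Q|-1\le R$, and $Q$ contains at most $R/2$ open sets. We claim that

$$\mathbb E(1+7R)^2\le2,\qquad\mathbb E\,e^{7v^2R}\le1+v^2 . \tag{4.3}$$

Explore $Q$ one pixel at a time. This shows that $R$ is stochastically dominated by the total number $R^*$ of descendants in a branching process with offspring variable $D=\sum_{V\ni0}|V|\epsilon_V$, where the $\epsilon_V$ are independent Bernoulli variables with means $3a_V$. By (4.1), both $\mathbb ED$ and $\operatorname{Var}D$ are at most $0.003$. Hence

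$$\mathbb E(R^*)^2=\frac{\operatorname{Var}D}{(1-\mathbb ED)^3}+\Big(\frac{\mathbb ED}{1-\mathbb ED}\Big)^2<\frac1{63}.$$

As $(1+7R)^2\le1+63R^2$ for integer $R$, the first bound follows. For $0\le s\le\gamma/2$, (4.1) gives

$$\mathbb E\,e^{2sD}\le\exp\sum_{V\ni0}3a_V(e^{2s|V|}-1)\le e^{0.006s}\le e^s .$$

Induction on the number of generations then gives $\mathbb E\,e^{sR^*}\le e^{0.006s}$. Taking $s=7v^2$ proves the second bound.

We now argue by induction on $|\Lambda|$, with $\zeta_\varnothing=1$. The joint weight of the spins and the open sets is $\prod_ke^{\Phi_{\{k\}}}\prod_{V\text{ open}}(e^{\Phi_V}-1)$. So, conditionally on $Q$ and on the spins and open sets inside it, the remainder is distributed as the same model in $\Lambda\setminus Q$. Therefore

$$\frac{\zeta_\Lambda}{\zeta_{\Lambda\setminus\{j\}}}=\mathbb E\Big[\prod_{k\in Q}e^{iv\Psi_{\{k\}}}\prod_{V\subset Q\text{ open}}\chi_V\cdot\frac{\zeta_{\Lambda\setminus Q}}{\zeta_{\Lambda\setminus\{j\}}}\Big].$$

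By the induction hypothesis, the denominator is nonzero and the last ratio has type $4(|Q|-1)$. The integrand is thus $e^{iA+B}$ with $|A|\le(1+7R)|v|$ and $|B|\le7Rv^2$. Now use

$$|e^{iA+B}-e^{iA}|\le e^{|B|}-1,\qquad|\sin A|\le|A|,\qquad1-\cos A\le A^2/2 .$$

By (4.3), the imaginary part of the expectation is at most $\sqrt2|v|+v^2\le2|v|$ in modulus, and its real part is within $2v^2$ of $1$. By (4.2), it has type $4$. □

Multiplying $\omega$ by a constant less than $1$ decreases (2.1) and preserves (1.2). We may therefore assume that $\omega(1)\le1$. Put

$$\delta_0=10^{-3}\Big(\sup_{n\ge1}n^2e^{-\omega(n)/2}\Big)^{-1}.$$

For $j\ge1$, define real numbers $n_j\ge1$ by $\omega(n_j)=j\omega(1)$, and let

$$\gamma_j=\frac{\omega(n_j)}{2n_j},\qquad\rho_j=\tfrac14\sqrt{\gamma_j},\qquad M_k=\prod_{j=1}^k\rho_j^{-1},\qquad M_0=1 .$$

The definition of a weight gives

$$\frac{n_j}{n_k}\le\Big(\frac jk\Big)^{1/\alpha},\qquad1\le\frac{\rho_k}{\rho_j}\le\Big(\frac jk\Big)^{1/\alpha}\qquad\text{for }j\ge k. \tag{4.4}$$

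For an open set $U$, let $\mathcal C(U)$ be the Denjoy–Carleman class of smooth functions whose partial derivatives of each order $k$ are bounded by $C^{k+1}k!M_k$ on every compact subset of $U$. Here $C$ may depend on the function and the subset. By (4.4), $M_k/M_{k-1}$ is nondecreasing and grows at most polynomially. So $\mathcal C(U)$ is an algebra closed under differentiation.

**PROPOSITION 4.1.** *Suppose that $\|\Phi^{(l)}\|_\omega<\infty$ for all $l$, and let $U=\{\theta\in\mathbb R^m:\|\Phi^\theta\|_\omega<\delta_0\}$. Then $\theta\mapsto p(\Phi^\theta)$ belongs to $\mathcal C(U)$. If $J(\omega)=\infty$, the class satisfies the Denjoy–Carleman condition for quasianalyticity,*

$$\sum_{k\ge1}\frac{M_{k-1}}{kM_k}=\infty . \tag{4.5}$$

**PROOF.** Fix $\theta_1\in U$. Choose $r>0$ so small that $r\sum_{l\ge1}\sum_{V\ni0}\|\Phi^{(l)}_V\|\le1$ and that the numbers

$$a_V=\|\Phi_V^{\theta_1}\|+2r\sum_{l\ge1}\|\Phi^{(l)}_V\|$$

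satisfy $\sum_{V\ni0,\,|V|\ge2}e^{\omega(|V|)}a_V\le\delta_0$. Let $|\theta-\theta_1|\le r$, let $\mathbf e\in\mathbb R^m$ be a unit vector, and put $\Psi=r\sum_{l\ge1}\mathbf e_l\Phi^{(l)}$.

Let $Z^j(w)$ be the partition function in $\Lambda$ of $\Phi^\theta+w\Psi$ after deletion of the terms with $|V|>n_j$. For the remaining terms, $\gamma_j|V|\le\omega(|V|)/2$. By the choice of $\delta_0$, Lemma 4.1 therefore applies with $\gamma=\gamma_j$ whenever $|\operatorname{Re}w|\le1$ and $|\operatorname{Im}w|\le\rho_j$. The exponents $iA+B$ in that lemma are principal logarithms, so they are continuous in $v$. It follows that

$$G_j(w)=\frac1{|\Lambda|}\log\frac{Z^j(w)}{Z^j(0)}$$

is holomorphic and bounded by $3$ in the disc $|w|<\rho_j$.

Put $G_0=0$. On the real diameter of this disc, for $j\ge2$,

$$|G_j-G_{j-1}|\le2\sum_{V\ni0,\ |V|>n_{j-1}}a_V\le2\delta_0e^{-(j-1)\omega(1)} .$$

In each half-disc, the diameter has harmonic measure at least $\frac12$ at points with $|w|\le\rho_j/3$. The two-constants theorem thus gives

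$$|G_j(w)-G_{j-1}(w)|\le Ce^{-j\omega(1)/2},\qquad|w|\le\rho_j/3,\quad j\ge1 .$$

For large $j$, $G_j$ is the function $G$ formed without any deletion. By Cauchy's inequality and (4.4), for $k\ge1$,

$$|G^{(k)}(0)|\le Ck!\Big(\frac3{\rho_k}\Big)^k\sum_{j\ge1}\max(1,j/k)^{k/\alpha}e^{-j\omega(1)/2}\le C^{k+1}k!\rho_k^{-k}.$$

The last step uses $\max(1,j/k)^{1/\alpha}\le Ce^{j\omega(1)/(4k)}$. Again by (4.4),

$$\rho_k^{-k}\le(k^k/k!)^{1/\alpha}M_k\le e^{k/\alpha}M_k .$$

We have bounded all directional derivatives of $|\Lambda|^{-1}\log Z_\Lambda(\Phi^\theta)$ near $\theta_1$, uniformly in $\Lambda$. Polarization bounds the mixed derivatives at the cost of a factor $e^k$. By the Arzelà–Ascoli theorem, the bounds pass to the pressure.

Finally, (4.4) gives

$$\int_{n_k}^{n_{k+1}}\frac{\omega(t)^{1/2}}{t^{3/2}}\,dt\le(2\gamma_k)^{1/2}\log\frac{n_{k+1}}{n_k}\le C\,\frac{\rho_k}k=C\,\frac{M_{k-1}}{kM_k}.$$

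The integrand is decreasing, so $J(\omega)=\infty$ implies (4.5). □

We need two theorems of Bierstone and Milman ([4], Section 6). They apply to any Denjoy–Carleman class which has $M_k$ logarithmically convex, is closed under differentiation, and satisfies (4.5).

(A) *Topological Noetherianity.* If $g_1,g_2,\ldots\in\mathcal C(U)$, then the decreasing sequence of sets $\{g_1=\cdots=g_j=0\}$ is eventually constant on each compact subset of $U$.

(B) *Łojasiewicz inequality.* If $g\in\mathcal C(U)$ has an isolated zero at $\theta_0$, then $|g(\theta)|\ge c|\theta-\theta_0|^\kappa$ near $\theta_0$, for some $c,\kappa>0$.

**PROOF OF THEOREM 2.2.** Dobrushin's criterion holds on $U$, so $P_\theta$ is unique and translation invariant there. Regard the pair $(x_k,y_k)$ as a single spin with reference measure $\mu_0$. Its interaction is still $\Phi^\theta$.

Choose a sequence $f_1,f_2,\ldots$ of indicators of cylinder sets whose expectations determine the law of $y$. Let $\Psi^{(j)}$ be the interaction made of the translates of $f_j$. Put

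$$S_j=\sum_{V\subset\Lambda}\Psi^{(j)}_V,\qquad p_j(\theta,t)=p(\Phi^\theta+t\Psi^{(j)}).$$

By Proposition 4.1, $p_j$ is of class $\mathcal C$ in a neighborhood of $U\times\{0\}$. By (2.2), locally uniformly in $(\theta,t)$,

$$\log E_\theta e^{tS_j}=|\Lambda|\big(p_j(\theta,t)-p_j(\theta,0)\big)+O(N^{d-1}). \tag{4.6}$$

Jensen's inequality gives $tE_\theta f_j\le p_j(\theta,t)-p_j(\theta,0)$ for both signs of $t$. Hence $E_\theta f_j=\partial_tp_j(\theta,0)$, and the functions $g_j(\theta)=E_\theta f_j-E_{\theta_0}f_j$ belong to $\mathcal C(U)$.

By identifiability, $\theta_0$ is their only common zero in a closed ball about $\theta_0$ contained in $U\cap\Theta$. By (A), this is already true of $g_1,\ldots,g_{j_0}$ for some $j_0$. Applying (B) to the sum of their squares, we obtain $r_0>0$ such that

$$\max_{j\le j_0}g_j(\theta)^2\ge c|\theta-\theta_0|^\kappa,\qquad|\theta-\theta_0|\le r_0 . \tag{4.7}$$

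For $j\le j_0$, $|\theta-\theta_0|\le r_0$ and small $|t|$, the derivatives $\partial_t^2p_j$ are bounded. So (4.6) and the exponential Chebyshev inequality give

$$P_\theta\big\{\big|S_j/|\Lambda|-E_\theta f_j\big|\ge u\big\}\le\exp\{-cu^2|\Lambda|+CN^{d-1}\},\qquad0<u\le1 .$$

Suppose that $\varepsilon\le|\theta-\theta_0|\le r_0$, and let $j$ attain the maximum in (4.7). The event $B_\theta=\{|S_j/|\Lambda|-E_{\theta_0}f_j|<|g_j(\theta)|/2\}$ then satisfies

$$P_{\theta_0}(B_\theta^c)+P_\theta(B_\theta)\le\exp\{-c_1\varepsilon^\kappa|\Lambda|+CN^{d-1}\}, \tag{4.8}$$

where $c_1>0$ does not depend on $\theta$, $\varepsilon$ or $N$.

Cover the shell $\varepsilon\le|\theta-\theta_0|\le r_0$ by at most $C\varepsilon^{-\kappa m}$ balls of radius $c_2\varepsilon^\kappa$, with centers in the shell. By (2.2), the logarithms of all our likelihood functions differ by $O(N^{d-1})$, uniformly on $\Theta$. The one with free boundary conditions is $C|\Lambda|$-Lipschitz in $\theta$. Also $L_\Lambda(\hat\theta_\Lambda)\ge L_\Lambda(\theta_0)$. Hence, if $c_2$ is small and $\hat\theta_\Lambda$ lies in the ball with center $\theta$, then

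$$\tilde L_\Lambda(\theta_0)\le\exp\{\tfrac12c_1\varepsilon^\kappa|\Lambda|+CN^{d-1}\}\,\tilde L_\Lambda(\theta).$$

The $P_{\theta_0}$-probability of this event is at most

$$P_{\theta_0}(B_\theta^c)+\exp\{\tfrac12c_1\varepsilon^\kappa|\Lambda|+CN^{d-1}\}P_\theta(B_\theta).$$

We apply (4.8) and sum over the balls. For the event $\{|\hat\theta_\Lambda-\theta_0|>r_0\}$ we use (1.1). The result is

$$P_{\theta_0}\{|\hat\theta_\Lambda-\theta_0|>\varepsilon\}\le C\varepsilon^{-\kappa m}\exp\{-\tfrac12c_1\varepsilon^\kappa|\Lambda|+CN^{d-1}\}+Ce^{-c|\Lambda|}.$$

If $\varepsilon^\kappa$ is at least a large multiple of $N^{-1}\log N$, the prefactor and the boundary term are absorbed in the exponent. This proves (2.4). The almost sure rate follows from the Borel–Cantelli lemma. □

## APPENDIX

We prove Lemma 3.1. The infinite convolution below is the classical way to obtain compactly supported functions with rapidly decreasing Fourier transforms [14]. Representations by Bernstein polynomials of increasing degree are also familiar from the simulation of one coin by another [17].

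**PROOF OF LEMMA 3.1.** Let $\xi_j=(2^j\sigma(2^j))^{1/2}$. By Cauchy's condensation test, $J(\sigma)<\infty$ is equivalent to

$$\sum_j\frac{\sigma(2^j)}{\xi_j}=\sum_j\Big(\frac{\sigma(2^j)}{2^j}\Big)^{1/2}<\infty . \tag{A.1}$$

Let $X$ be a sum of independent random variables, of which $\lceil5\sigma(2^{j+1})\rceil$ are uniform on $[0,2e/\xi_j]$ for each $j\ge j_0$. By (A.1) and $\sigma(2^{j+1})\le2\sigma(2^j)$, we can take $j_0$ so large that $0\le X\le s_1-s_0$, and that $\sigma(2^j)\le2^{j-1}$ for $j\ge j_0$. Put

$$F(s)=P\{0\le s-s_0-X\le1\},\qquad s\in\mathbb R .$$

This function is continuous and has compact support. On $[0,1]$ it equals $P\{X\le s-s_0\}$, so it has the required shape.

For real $\xi$, let $\lambda=\lambda(\xi)$ be the least $2^j$, $j\ge j_0$, such that $|\xi|\le\xi_j$. Then

$$\xi^2\le\lambda\sigma(\lambda)\le\lambda^2,\qquad\sigma(\lambda)\ge|\xi|^{3/4}. \tag{A.2}$$

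When $|\xi|\ge\xi_j$, the characteristic function of the uniform law on $[0,2e/\xi_j]$ has modulus at most $e^{-1}$. Fourier inversion therefore gives

$$F(s)=\int g(\xi)e^{i\xi s}\,d\xi,\qquad|g(\xi)|\le Ce^{-5\sigma(\lambda(\xi))}. \tag{A.3}$$

Expanding $e^{i\xi s}=\exp\{-\lambda+(\lambda+i\xi)s+\lambda(1-s)\}$, we obtain

$$e^{i\xi s}=\sum_{a,b\ge0}h_\xi(a,b)\binom{a+b}as^a(1-s)^b,\qquad h_\xi(a,b)=\frac{e^{-\lambda}\lambda^{a+b}}{(a+b)!}\Big(1+\frac{i\xi}\lambda\Big)^a .$$

Put $\rho=\sigma(\lambda)/\lambda\le\frac12$ and $n=a+b$, and set $\sigma(0)=0$. By (A.2), $|1+i\xi/\lambda|\le e^{\rho/2}$. Since $\sigma$ is a weight, $\sigma(n)\le\sigma(\lambda)+\rho n$. Hence

$$e^{\sigma(n)}|h_\xi(a,b)|\le e^{\sigma(\lambda)-\lambda}\frac{(\lambda e^{3\rho/2})^n}{n!}\le\exp\{\sigma(\lambda)+\lambda(e^{3\rho/2}-1)\}\le e^{4\sigma(\lambda)} .$$

By (A.2) and (A.3), the array $h_0=\operatorname{Re}\int g(\xi)h_\xi\,d\xi$ satisfies $|h_0(a,b)|\le Ce^{-\sigma(a+b)}$. By Fubini's theorem, the series $\sum h_0(a,b)\binom{a+b}as^av^b$ equals $F(s)$ when $v=1-s$ and $0\le s\le1$.

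To remove the terms of degree $0$ and $1$, multiply this series by $(s+v)^2$. Each entry of degree $n+2$ in the new array is a convex combination of entries of $h_0$ of degree $n$. Since $\sigma(n+2)\le\sigma(n)+\sigma(2)$, the new array $h$ has $|h|_\sigma<\infty$ and represents $F$. □
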